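\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Dense Quantum Coding of Computed Data\\ and a Subquadratic Evaluation of scrypt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A state from which any one of $m$ arbitrary bits can be read needs $\Omega(m)$ qubits. We consider bits that are the results of sequential oracle computations, and a reader who has too few rounds of queries to redo any one of them. For a random oracle with sufficiently long outputs, classical encodings still need $\Omega(m)$ bits. We show that quantum encodings do not. If each bit is computed deterministically with polylogarithmically many queries of polylogarithmic length, then $m^{2/3}\,\mathrm{polylog}\,m$ qubits and one round of parallel queries suffice to read any bit with certainty, and the reading leaves the state unchanged.

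For hash values of length $N^{o(1)}$, we then encode a hash chain of length $N$ in $N^{3/4+o(1)}$ qubits that can be read in two rounds, and show that the exponent cannot in general go below $1/2$. It follows that a quantum computer evaluates the core of scrypt with cumulative memory $N^{7/4+o(1)}$ in the parallel random oracle model, where classical algorithms need $\Omega(N^2)$. With all gates counted, we obtain circuits whose width times depth is $N^{15/8+o(1)}$.
\end{abstract}

\section{Introduction}

A register of $S$ qubits has $2^S$ amplitudes, but by Holevo's theorem~\cite{ho} it conveys at most $S$ bits. Ambainis, Nayak, Ta-Shma and Vazirani~\cite{antv} asked whether more can be packed into it when the reader wants just one bit of his own choosing. One reason for hope was that a space of small dimension holds very many nearly orthogonal vectors. The answer was negative. They showed that the best classical {\em random access encoding\/} of $m$ bits with success probability $p$ has length $(1-h(p))m+O(\log m)$, where $h$ is the binary entropy, and that quantum encodings need $\Omega(m/\log m)$ qubits. Nayak~\cite{na} raised the quantum bound to $(1-h(p))m$.

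Stored data, however, is often not arbitrary. It is kept because computing it again would take too long. The reader of such a table may compute a little, though not for long enough to produce an entry from scratch. We show that in this setting dense quantum coding is possible, and that it comes from nearly orthogonal vectors.

We model computation by an oracle $H$ with values in $\{0,1\}^n$. A query is the map $\ket{x,y}\mapsto\ket{x,y\oplus H(x)}$, and a {\em round\/} is a set of queries made in parallel. Between rounds, an algorithm may perform any operation that does not depend on $H$.

\begin{definition}
Let $b_1,\ldots,b_m$ be bits determined by $H$. A {\em $t$-round random access encoding\/} of size $S$ and success probability $p$ consists of an $S$-qubit state $\rho_H$ for every $H$, and a $t$-round quantum algorithm (a {\em decoder}) for every $v\in[m]$. For all $H$ and $v$, the $v$th decoder, given $\rho_H$, outputs $b_v$ with probability at least $p$. The encoding is {\em classical\/} if every $\rho_H$ is a distribution over strings. It is {\em perfect\/} if $p=1$ and the decoders return $\rho_H$ unchanged.
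\end{definition}

The case $t=0$ is that of~\cite{antv}. Our basic example is the {\em $(m,L)$-table}. For $u\in[m]$ and $j\in[L]$, let
\[ x_{u,0}=0^n,\qquad x_{u,j}=H(u,j,x_{u,j-1}), \]
and let $b_u$ be the first bit of $x_{u,L}$. With $L$ rounds nothing needs to be stored. With fewer rounds, the oracle is useless to a classical encoding, even though the decoders are quantum.

\begin{theorem}\label{thm-classical}
Let $t<L$ and $p\ge1/2$. Suppose that the decoders make at most $Q$ queries per round, where $2^n\ge32m^4L^2Q$. Then every classical $t$-round encoding of the $(m,L)$-table has size at least $(1-h(p))m-3$. This holds even if $p$ is only the average success probability over uniformly random $H$ and $v$.
\end{theorem}

One might expect that, as for $t=0$, quantum encodings obey the same bound. Our main result is that they are polynomially shorter, and that this needs no special structure in the computations. An {\em $(\ell,w)$-program\/} for a bit $b$ is a sequence of $\ell$ unitary steps on $w$ qubits, each containing at most one query, that maps $\ket{0^w}$ to $(-1)^b\ket{0^w}$ for every $H$. Any deterministic algorithm gives a program: compute, flip the sign if $b=1$, and uncompute.

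\begin{theorem}\label{thm-main}
Suppose that each of $b_1,\ldots,b_m$ has an $(\ell,w)$-program, and let $1\le t\le\ell$. Then these bits have a perfect $t$-round encoding of size
\[ O\!\left(w\,(m\ell/t)^{2/3}\log(2m\ell)\right). \]
The decoders work within the same bound on the number of qubits.
\end{theorem}

For example, take the $(m,2)$-table with $n=\lceil 7\log m\rceil$, and allow one round of at most $m$ queries. A classical encoding needs $\Omega(m)$ bits for any constant $p>1/2$, while $O(m^{2/3}\log^2m)$ qubits suffice for $p=1$.

The encoding is a superposition of moments in a computation that runs all $m$ programs over and over, each on its own clock. At any moment few programs are in progress, so the state is small. The clocks are coupled so that turning clock $v$ through a full cycle moves every other clock by at most two ticks. The decoder carries out these ticks and omits the full cycle. The omission appears as the eigenvalue $(-1)^{b_v}$.

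There is a limit to the saving. When the computations are deep enough, quantum encodings are of nearly linear size again.

\begin{theorem}\label{thm-lower}
Let $p>1/2$ be a constant, let $t\ge1$, and let $n$ and $Q$ be as in Theorem~\ref{thm-classical}. If $m'=\min\{m,\lfloor(L-1)/2t\rfloor\}$ is large enough, then every $t$-round encoding of the $(m,L)$-table has size $\Omega(m'/\log m')$.
\end{theorem}

We finish with an application to memory-hard functions. A {\em hash chain\/} is a sequence $x_i=H(i,x_{i-1})$, $i\in[N]$, with $x_0$ fixed. The classical way to make each of its bits readable in $t$ rounds is to store every $t$th value.

\begin{theorem}\label{thm-chain}
Let $n=N^{o(1)}$ and $2\le t\le N$. Consider $t$-round encodings of the $nN$ bits of a hash chain.
\begin{enumerate}
\item There is a quantum encoding of size $(N/t)^{3/4}N^{o(1)}$ with success probability $1-N^{-\omega(1)}$.
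\item Suppose that $p>1/2$ is a constant, that $N/t$ is large enough, and that the decoders make at most $Q$ queries per round, where $2^n\ge32N^4Q$. Then classical encodings have size $\Omega(N/t)$, and quantum encodings have size $\Omega(\sqrt{N/t}/\log N)$.
\end{enumerate}
\end{theorem}

The password hashing function scrypt~\cite{pe} is built on the classical tradeoff. Its core, ROMix, computes a hash chain of length $N$ and then reads it at $N$ unpredictable positions. The {\em cumulative memory\/}~\cite{as} of an algorithm is the sum, over its rounds, of the number of bits and qubits it holds. Alwen, Chen, Pietrzak, Reyzin and Tessaro~\cite{acprt} proved that classical algorithms need cumulative memory $\Omega(nN^2)$ to evaluate ROMix, when $H$ is random and $n$ is large compared with the logarithms of $N$ and of the number of queries. We show that this bound fails for quantum algorithms.

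\begin{theorem}\label{thm-scrypt}
Let $\log N\le n=N^{o(1)}$. For every oracle and input, ROMix is evaluated by
\begin{enumerate}
\item a quantum algorithm with $N^{3/4+o(1)}$ qubits, $N^{1+o(1)}$ rounds and error $N^{-\omega(1)}$, and hence with cumulative memory $N^{7/4+o(1)}$, and by
\item an error-free circuit of width $N^{7/8+o(1)}$ and depth $N^{1+o(1)}$, made of query gates, resets, and two-qubit gates on arbitrary pairs of qubits.
\end{enumerate}
\end{theorem}

Quantum messages and quantum advice are known to beat classical ones for certain relational problems designed for that purpose~\cite{bjk,liu}. Here the task is to look up a given entry of a table. Huggins and McClean~\cite{hm} study precomputed states that speed up quantum algorithms. Blocki, Holman and Lee~\cite{bhl} study quantum circuits for memory-hard functions by way of reversible pebbling. Such circuits evaluate the function classically, and so are subject to the bound of~\cite{acprt}. Marszalik~\cite{ma} recently separated two classical pebble games with challenges, on graphs constructed for the purpose.

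Our construction uses Feynman's clock states~\cite{fe}, Kitaev's eigenvalue measurement~\cite{ki}, and the designs of Nisan and Wigderson~\cite{nw}. Learning one bit by querying others goes back to Yao~\cite{yao}, and a superposition of the stages of a computation also serves as a catalyst in the transducers of~\cite{bjy}. To our knowledge, the coupling of many clocks through a short register is new.

\section{The classical bound}

Both lower bounds rest on the following direct product lemma. That one hash chain cannot be shortcut by parallel quantum queries is known (see~\cite{cfhl}). We keep the labels in superposition, as in~\cite{zh}, use a multiplicative potential, as in~\cite{sp}, and remove the advice as in~\cite{aa}.

\begin{lemma}\label{lem-product}
Let $H$ be a uniformly random oracle for the $(m,L)$-table. An algorithm receives $S$ qubits that depend arbitrarily on $H$. It makes $T<L$ rounds of at most $q$ queries each, where $2^n\ge32m^3L^2q$, and guesses $b_1,\ldots,b_m$. If $A$ is the number of correct guesses, then for every $p\in[1/2,1]$,
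\[ \E\left[(2p)^A(2-2p)^{m-A}\right]\le2^{S+3}\qquad(\text{with }0^0=1). \]
\end{lemma}

\begin{proof}
Every $S$-qubit state is at most $2^S$ times the maximally mixed state. It is therefore enough to prove the bound $8$ for an algorithm that receives nothing. We may assume that this algorithm is unitary.

Choose the labels $x_{u,j}$, $j\ge1$, and a function $H_0$ uniformly and independently. Let $H$ agree with $H_0$, except that $H(u,j,x_{u,j-1})=x_{u,j}$. Then $H$ is uniform. Fix $H_0$, and keep the labels of chain $u$ in a register $X_u$ that starts in the uniform superposition. View the answer registers in the Hadamard basis. For each basis state of the query and answer registers, a round then acts on the labels as a product $\bigotimes_uO_u$ of diagonal unitaries.

Let $\Pi_s$ project $X_u$ onto the functions of $x_{u,1},\ldots,x_{u,s}$ alone. Let $O'_u$ be defined like $O_u$, but with all queries of level $j\ge s+2$ answered by $H_0$. Then $O'_u$ maps the range of $\Pi_s$ into that of $\Pi_{s+1}$. It differs from $O_u$ only where some query $(u,j,y)$ with $j\ge s+2$ has $y=x_{u,j-1}$. Given the first $s$ labels, this has probability at most $q2^{-n}$. Hence
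\[ \norm{(I-\Pi_{s+1})O_u\Pi_s}\le\eta,\qquad\text{where }\eta=2\sqrt{q2^{-n}}. \]

Put $\lambda=\sqrt{2m}$ and $\Lambda_s=\Pi_s+\lambda(I-\Pi_s)$. Write $O_u$ in blocks $O_{ij}$, splitting the rows by $\Pi_{s+1}$ and the columns by $\Pi_s$. Then
\[
\Lambda_{s+1}O_u\Lambda_s^{-1}
=\begin{pmatrix}O_{11}&O_{12}/\lambda\\ O_{21}/\lambda&O_{22}\end{pmatrix}
+\begin{pmatrix}0&0\\(\lambda-1/\lambda)O_{21}&0\end{pmatrix}.
\]
The first matrix is a convex combination of $O_u$ and the unitary obtained by negating its off-diagonal blocks. The second has norm at most $\lambda\eta$. Operations between rounds do not touch the labels, and $\Lambda_0^{\otimes m}$ fixes the initial state. So the final state $\psi$ satisfies
\[ \norm{\Lambda_T^{\otimes m}\psi}^2\le(1+\lambda\eta)^{2mL}\le e, \]
because $2mL\lambda\eta\le1$.

Now fix the guesses, and let $\sigma_u$ be the diagonal operator on $X_u$ that equals $2p$ where the $u$th guess is right and $2-2p$ elsewhere. Since $T<L$, we have $\Pi_T\sigma_u\Pi_T=\Pi_T$. Thus
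\[ \norm{\sigma_u^{1/2}\Lambda_T^{-1}}^2\le\norm{\sigma_u^{1/2}\Pi_T}^2+\lambda^{-2}\norm{\sigma_u}\le1+1/m. \]
Summing over the orthogonal components of $\psi$ that belong to the different guesses, the expectation is at most $(1+1/m)^m\norm{\Lambda_T^{\otimes m}\psi}^2\le e^2<8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-classical}]
By continuity we may assume $p<1$. Copy the classical codeword and run all $m$ decoders side by side. This takes $t<L$ rounds of at most $mQ$ queries, and $\E A\ge pm$. By Lemma~\ref{lem-product} and Jensen's inequality,
\[ S+3\ge\E\left[A\log(2p)+(m-A)\log(2-2p)\right]\ge(1-h(p))m.\qedhere \]
\end{proof}

The only step that needs a classical codeword is running the decoders side by side.

\section{A polynomial gap between quantum and classical encodings}
\label{sec-gap}

We now prove Theorem~\ref{thm-main}. We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $C/6$ is at least $C$ with probability at most $2^{-C}$.

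Let $r=2\lceil\ell/t\rceil$, and let $k\ge4$ be the least power of two with $k^3\ge mr$. If $r>k$, then $m<k^2$ and we simply store the bits. So assume that $r\le k$.

\paragraph{The clocks.}
Assign to the indices $u$ distinct polynomials of degree at most two over $\F_k$. Let $g_u$ be the indicator vector of the graph of the $u$th polynomial in the plane $\F_k\times\F_k$. These vectors have $k^2$ coordinates, and
\[ \langle g_u,g_u\rangle=k,\qquad\langle g_u,g_v\rangle\in\{0,1,2\}\quad\text{for }u\ne v. \]
Let $Z=(\Z_{2k})^{k^2}$. For $z\in Z$, the reading of clock $u$ is
\[ a_u(z)=o_u+\langle g_u,z\rangle\in\Z_{2k}, \]
where $o_u$ is a fixed offset. Adding $g_v$ to $z$ advances clock $v$ by $k$, and every other clock by at most two. Call $u$ {\em busy\/} at $z$ if $a_u(z)\bmod k<r$, and {\em idle\/} otherwise.

\begin{claim}\label{claim-busy}
There are offsets such that, at every $z$, fewer than $C=6k^2\log(2k)$ indices are busy.
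\end{claim}

\begin{proof}
Choose the offsets uniformly and independently. For a fixed $z$, the number of busy indices is a sum of independent indicators with mean $mr/k\le k^2$. It reaches $C$ with probability at most $2^{-C}$, and $|Z|<2^C$.
\end{proof}

\paragraph{The encoding.}
Distribute the steps of the $u$th program, in order, over {\em ticks\/} $0,1,\ldots,k-1$. Even ticks receive $\lfloor t/2\rfloor$ steps and odd ticks $\lceil t/2\rceil$, until the steps run out. All ticks from $r$ to $k-1$ are then empty. Repeat this schedule with period $k$. Since $k$ is even, any two consecutive ticks contain at most $t$ steps.

Let $\ket{\phi_u(a)}$ be the result of applying the first $a$ ticks to $\ket{0^w}$. Then
\begin{equation}\label{eq-period}
\ket{\phi_u(a+k)}=(-1)^{b_u}\ket{\phi_u(a)},
\end{equation}
so $\ket{\phi_u(a)}$ is well defined for $a\in\Z_{2k}$. The codeword is
\[ \ket\Phi=\frac1{\sqrt{|Z|}}\sum_{z\in Z}\ket z\otimes\bigotimes_{u=1}^m\ket{\phi_u(a_u(z))}. \]
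As written, it has a register for every index. But an idle register is in the state $\pm\ket{0^w}$. Controlled on $z$, we {\em pack\/} the state by moving the busy registers, in order, to the front. By Claim~\ref{claim-busy}, all registers after the first $C$ are then zero and can be dropped. The packed state has $k^2\log(2k)+Cw$ qubits. As $k=O((m\ell/t)^{1/3})$, this is the size claimed.

\paragraph{The decoders.}
Let $D_v$ be the following unitary. Controlled on $z$, apply to every register $u\ne v$ the next $\langle g_u,g_v\rangle$ ticks, starting with tick $a_u(z)$. Leave register $v$ alone. Then add $g_v$ to $z$.

\begin{claim}\label{claim-eigen}
$D_v\ket\Phi=(-1)^{b_v}\ket\Phi$.
\end{claim}

\begin{proof}
Let $z'=z+g_v$. In the term for $z$, each register $u\ne v$ becomes $\ket{\phi_u(a_u(z'))}$. Register $v$ remains $\ket{\phi_v(a_v(z))}$, which is $(-1)^{b_v}\ket{\phi_v(a_v(z'))}$ by~(\ref{eq-period}). So the term for $z$ is mapped to $(-1)^{b_v}$ times the term for $z'$, and $z\mapsto z'$ is a permutation of $Z$.
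\end{proof}

The $v$th decoder prepares a qubit in the state $(\ket0+\ket1)/\sqrt2$, applies $D_v$ controlled on it, and then applies a Hadamard gate to it. By Claim~\ref{claim-eigen} the result is exactly $\ket{b_v}\ket\Phi$.

It remains to count resources. Each register performs at most $t$ steps, and the registers work in parallel. Controlled queries need no extra rounds, since a query acts trivially when its answer register is in the uniform superposition. Hence $t$ rounds suffice.

A register that is idle at $z$ performs a step only if its clock moves from $-1$ to $1$ modulo $k$, and then it is busy at $z+g_v$. So the decoder need not unpack the whole state. Controlled on $z$, it lays out the at most $2C$ registers that are busy at $z$ or at $z+g_v$, applies the ticks, and packs them according to $z+g_v$. This takes $O(Cw)$ qubits, and completes the proof of Theorem~\ref{thm-main}.\qed

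\subsection{Hints and local decoding}
\label{sec-local}

The programs may depend on a classical {\em hint\/} about $H$, stored beside $\ket\Phi$. The proof is unchanged, since the clocks and offsets do not depend on the programs. To keep $w$ small, we use Bennett's reversible simulation.

\begin{fact}[\cite{be}]\label{fact-bennett}
Consider a line of $c^j$ nodes, where a move places or removes a pebble on the first node or on a node whose predecessor is pebbled. The last node can be pebbled in at most $(2c-1)^j$ moves, using at most $j(c-1)+1$ pebbles.
\end{fact}

Take $j=\lceil\sqrt{\log L}\,\rceil$ and $c=2^j$. A deterministic computation with $L\le N$ queries and $N^{o(1)}$ bits of memory then runs reversibly with $LN^{o(1)}$ queries and $N^{o(1)}$ bits. Each intermediate state appears in a known register at a known time.

By encoding the bits in groups, we can also reduce the number of queries.

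\begin{corollary}\label{cor-local}
Let $K\le N^{1/5}$ be a positive integer. Suppose that $N$ bits have $(KN^{o(1)},N^{o(1)})$-programs, given a hint of $N^{1+o(1)}/K$ bits. Then they have a perfect one-round encoding of size $N^{1+o(1)}/K$ whose decoders make $K^4N^{o(1)}$ queries.
\end{corollary}

\begin{proof}
Split the bits into at most $2N/K^5$ groups of at most $K^5$ bits, and apply Theorem~\ref{thm-main} to each. A group takes $(K^5\cdot K)^{2/3}N^{o(1)}=K^4N^{o(1)}$ qubits, and a decoder works on one group.
\end{proof}

For instance, Hellman's method~\cite{he} inverts a permutation of $[N]$ with $O(K)$ adaptive queries, $O(\log N)$ bits of working memory, and a hint of $O((N/K)\log N)$ bits. Apply the corollary separately to each bit position of the inverse. We find that, for $K\le N^{1/5}$, any permutation can be inverted with certainty using $N^{1+o(1)}/K$ qubits of advice and a {\em single\/} round of $K^4N^{o(1)}$ queries. For comparison, the classical non-adaptive function inverter of~\cite{ggps} uses $\Theta(N\log(N/T))$ bits of advice with $T$ queries.

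\section{The quantum lower bound}

Quantum decoders cannot be run side by side, but they can be run one after another if there is enough time. We combine the argument of~\cite{antv} for doing this with Lemma~\ref{lem-product}.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Keep the first $m'$ chains, and fix the oracle on the others. Take $R=O(\log m')$ copies of the codeword, so that the majority of $R$ decodings of any bit errs with probability at most $\epsilon=1/(8m'^2)$. For large $m'$ we have $R\le m$.

Let $U_v$ run the $v$th decoder unitarily on all copies in parallel, add the majority to a fresh output bit, and run the decoders backwards. This takes $2t$ rounds. On a purification of the copies, the result of $U_v$ is within distance $\sqrt{2\epsilon}$ of the result of just adding $b_v$ to the output bit. Since the $U_v$ are unitary, these distances at worst add up. After $U_1,\ldots,U_{m'}$ the distance is at most $1/2$, so all $m'$ outputs are right with probability at least $3/4$.

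The whole procedure has $2tm'<L$ rounds of at most $RQ$ queries. Lemma~\ref{lem-product} with $p=1$ gives $\frac34\,2^{m'}\le2^{RS+3}$, and hence $S\ge(m'-4)/R$.
\end{proof}

Take $t=1$ and $L=2m+1$, and let $n$ be a large multiple of $\log m$. Fact~\ref{fact-bennett} gives programs with $\ell=m^{1+o(1)}$ and $w=m^{o(1)}$. Thus the exponent $2/3$ in Theorem~\ref{thm-main} cannot be replaced by any constant below $1/2$.

\section{The application to hash chains and scrypt}

The second part of Theorem~\ref{thm-chain} follows from what we have proved. We may take $x_0=0^n$. Restrict to oracles with $H(i,\cdot)\equiv0^n$ whenever $L+1$ divides $i$. The chain then contains an $(m,L)$-table for every $m\le N/(L+1)$, and $m^4L^2\le N^4$. For classical encodings, use Theorem~\ref{thm-classical} with $L=t+1$ and $m=\lfloor N/(t+2)\rfloor$. For quantum encodings, use Theorem~\ref{thm-lower} with $m=\lfloor\frac12\sqrt{N/t}\rfloor$ and $L=2tm+1$.

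For the first part, Corollary~\ref{cor-local} already gives size $N^{4/5+o(1)}$, with every $K$th value of the chain as the hint. That encoding is wasteful, because every bit has its own program although one pass over a block of the chain meets all its bits. We improve it by letting the bits of a block share their passes.

\subsection{Technical preliminaries}

In Section~\ref{sec-gap}, the sign $(-1)^{b_u}$ was switched on and off by, in effect, rounding $a_u/k$ to an integer modulo~2. We now round the $B$ clocks of a block together. The square root in the next lemma is the one found by Raz~\cite{raz} and by Kindler, O'Donnell, Rao and Wigderson~\cite{korw}, and we adapt their use of correlated sampling. The estimate of the likelihood ratio is the one used in~\cite{drv}.

In the lemma, $\gamma$ says which signs are on, $P$ lists the stages of a pass that are kept in memory, and $\tau_i$ is the stage at which bit $i$ is visible. We write $e_i$ for the $i$th unit vector.

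\begin{lemma}\label{lem-round}
Let $J\ge4$ and $k\ge24J^{5/2}\ell\sqrt B$ be integers, and let $\tau_1,\ldots,\tau_B\in[\ell]$. There is a random pair of maps that assign to each $a\in(\Z_{2k})^B$ a string $\gamma(a)\in\{0,1\}^B$ and a set $P(a)\subseteq\{0,\ldots,\ell\}$, with the following properties. The set $P(a)$ depends only on $a\bmod k$. For every fixed $a$ and $a'=a+\delta$ with $\delta\in\{0,1,2\}^B$, except with probability $10JBke^{-J/8}$,
\begin{enumerate}
\item $P(a)$ and $P(a')$ have at most $6J$ elements each,
\item every element of either set is within distance one of an element of the other,
\item $\gamma_i(a)\ne\gamma_i(a')$ only if $\tau_i\in P(a)\cup P(a')$, and
\item $\gamma(a'+ke_i)=\gamma(a')\oplus e_i$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|y|$ denote the distance from $y$ to the nearest multiple of $k$, and let $\alpha=J/k$. Let $f$ be the distribution on $(\Z_k)^B$ proportional to $\exp(-\alpha\sum_i|y_i|)$. For each {\em centre\/} $c\in\{0,\ldots,k-1\}^B$, choose $\theta_c\in(0,1)$ uniformly and independently. Order the centres in a fixed way, and define
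\[
\omega_c(a)=\min\Bigl\{1,\max\Bigl\{0,\ln\frac{Jf(a-c)}{\theta_c}\Bigr\}\Bigr\},\qquad
s_c(a)=\min\Bigl\{\ell,\Bigl\lfloor\ell\sum_{c'\le c}\omega_{c'}(a)\Bigr\rfloor\Bigr\}.
\]
Let $P(a)$ be the set of values $s_c(a)$. The {\em owner\/} of $i$ at $a$ is the first centre $c$ with $s_c(a)\ge\tau_i$. Using this centre, put
\[ \gamma_i(a)=\lfloor(a_i-c_i)/k+1/2\rfloor\bmod2. \]
If there is no owner, put $\gamma_i(a)=0$. Note that $P(a)$ and the owners depend only on $a\bmod k$.

Call $c$ {\em active\/} at $a$ if $\omega_c(a)>0$. This has probability at most $Jf(a-c)$. So fewer than $6J$ centres are active, except with probability $2^{-6J}$. Also, $\omega_c(a)=1$ with probability $\min\{1,Jf(a-c)/e\}$. So some centre has weight one, except with probability $e^{-J/e}$.

Call $y\in(\Z_k)^B$ {\em typical\/} if
\[ |y_i|<k/4\ \text{ for all }i,\qquad\text{and}\qquad\Bigl|\ln\frac{f(y+\delta)}{f(y)}\Bigr|\le\frac1{12J\ell}. \]
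For $y$ drawn from $f$, the first condition fails with probability at most $Bke^{-J/4}$. The logarithm in the second is the sum of the independent variables $Y_i=\alpha(|y_i|-|y_i+\delta_i|)$, which lie in $[-2\alpha,2\alpha]$. Since $\E e^{Y_i}=1$, Hoeffding's lemma and Jensen's inequality give $-2\alpha^2\le\E Y_i\le0$. By Hoeffding's inequality, except with probability $2e^{-J/8}$,
\[ \Bigl|\sum_iY_i\Bigr|\le2\alpha^2B+\alpha\sqrt{BJ}\le2\alpha\sqrt{BJ}\le\frac1{12J\ell}. \]
Summing $Jf(a-c)$ over the atypical $a-c$, we see that $a-c$ is typical for every active $c$, except with probability $J(Bke^{-J/4}+2e^{-J/8})$. All these estimates also hold at $a'$, with $-\delta$ in place of $\delta$. The failure probabilities add up to at most $10JBke^{-J/8}$. Assume that none of the failures occurs.

The value $s_c$ changes only at active centres, which gives~(1). At most $12J$ centres are active at $a$ or at $a'$, and the weight of each changes by at most $1/(12J\ell)$. Hence $|s_c(a)-s_c(a')|\le1$ for every $c$, which gives~(2). Some centre has weight one at each point, so every $i$ has an owner at both. This gives~(4).

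For~(3), suppose first that $i$ has the same owner $c$ at $a$ and $a'$. An owner is active, so $|a_i-c_i|<k/4$. As $k\ge8$, adding $\delta_i$ does not change the rounding, and $\gamma_i(a)=\gamma_i(a')$. If the owners differ, let $c$ be the earlier one. Then $s_c\ge\tau_i$ at one of the points and $s_c<\tau_i$ at the other. These values differ by at most one, so the first equals $\tau_i$.
\end{proof}

\subsection{The encoding of a hash chain}

We first treat two rounds.

\begin{lemma}\label{lem-chain}
Let $M\le N$ and $n=N^{o(1)}$. The bits of a hash chain of length $M$ have a codeword $\ket\Phi$ of $M^{3/4}N^{o(1)}$ qubits with the following property. For every bit $b_v$, a two-round unitary maps $\ket0\ket\Phi$ to within distance $N^{-\omega(1)}$ of $\ket{b_v}\ket\Phi$. The codeword can be prepared in $MN^{o(1)}$ rounds. Preparation and decoding use $M^{3/4}N^{o(1)}$ qubits.
\end{lemma}

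\begin{proof}
Let $L=\lceil M^{1/4}\rceil$, and cover the chain by $\lceil M/L\rceil$ blocks of $L$ consecutive values. (A bit that lies in two blocks is treated as two bits.) A block has $B=nL$ bits. We store the value preceding each block classically.

Fact~\ref{fact-bennett} gives a reversible pass over a block, with $L\le\ell\le LN^{o(1)}$ moves of one query each. Let $W_0,\ldots,W_\ell$ be the successive contents of its $N^{o(1)}$ bits of memory. One query turns $W_s$ into $W_{s+1}$ or into $W_{s-1}$. Bit $i$ of the block appears at a known place in $W_{\tau_i}$, where $\tau_i\in[\ell]$ is the same for all blocks.

Let $J=\lceil\log^2N\rceil$, and let $k$ be the least power of two allowed in Lemma~\ref{lem-round}. Then $k=L^{3/2}N^{o(1)}$, and the number of bits is at most $2nL^4\le k^3$. Give every bit a clock as in Section~\ref{sec-gap}, with offset zero. For block $j$, let $a^j(z)$ be the vector of its clocks, $b^j$ the vector of its bits, and $W^j_s$ the stages of its pass. The codeword is
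\[
\ket\Phi=\frac1{\sqrt{|Z|}}\sum_{z\in Z}\ket z\otimes\bigotimes_j(-1)^{\langle b^j,\gamma(a^j(z))\rangle}\ket{W^j_s:\ s\in P(a^j(z))}.
\]
Each list is written in increasing order of $s$, and is truncated or padded with zeros to $6J$ entries. The size is $k^2\log(2k)+\lceil M/L\rceil N^{o(1)}=M^{3/4}N^{o(1)}$.

To prepare $\ket\Phi$, compute the stored values in $M$ rounds and put $z$ in the uniform superposition. Run the passes over all blocks in parallel. Controlled on $z$, copy out the required stages and apply the required signs as they come by. Then run the passes backwards.

Fix a bit $v$. When $g_v$ is added to $z$, the clock vector $a$ of a block becomes $a'=a+\delta$ for some $\delta\in\{0,1,2\}^B$. The exception is the block of $v$, where it becomes $a'+ke_v$ with $\delta_v=0$. Call $z$ {\em good\/} for $v$ if (1)--(4) hold for the pair $a,a'$ in every block. For each $z$ and $v$ this fails with probability $N^{-\omega(1)}$. By averaging, we can fix $\gamma$ and $P$ so that, for every $v$, all but a fraction $\epsilon=N^{-\omega(1)}$ of the $z$ are good. This choice does not depend on $H$.

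Controlled on a good $z$, the unitary $D_v$ does the following in every block.
\begin{itemize}
\item In the first round it creates $W_s$ for each $s\in P(a')\setminus P(a)$. By~(2) a neighbouring stage is present, so it copies that stage and makes one move.
\item It applies the sign of each bit $i$ with $\gamma_i(a)\ne\gamma_i(a')$. By~(3) all these bits are now in memory.
\item In the second round it erases $W_s$ for each $s\in P(a)\setminus P(a')$. It makes one move to a neighbouring stage in $P(a')$, and adds the kept copy of that stage modulo~2.
\end{itemize}
It then sorts the lists. For other $z$ it leaves the lists alone. In both cases it finishes by adding $g_v$ to $z$.

By~(1), no list is truncated when $z$ is good. By~(4), and since $P(a'+ke_v)=P(a')$, the term for a good $z$ is mapped to $(-1)^{b_v}$ times the term for $z+g_v$. Hence
\[ \norm{D_v\ket\Phi-(-1)^{b_v}\ket\Phi}\le2\sqrt\epsilon, \]
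and the decoder of Section~\ref{sec-gap} has the stated property.
\end{proof}

The errors of successive decodings at worst add up, so the codeword can be read polynomially many times in $N$.

\begin{proof}[Proof of Theorem~\ref{thm-chain}, first part]
By Fact~\ref{fact-bennett} there is $\beta=N^{o(1)}$ such that a query to the composition of $d\le N$ consecutive steps of the chain can be simulated in $d\beta$ rounds. If $t<3n\beta$, use Lemma~\ref{lem-chain} with $M=N$. Otherwise let $d=\lfloor t/(3n\beta)\rfloor$, and apply the lemma to the chain $x_d,x_{2d},\ldots$, whose length is at most $6n\beta N/t$. To find $x_i$, read the $n$ bits of $x_{d\lfloor i/d\rfloor}$ one after another (unless this is $x_0$), and hash forward. This takes at most $2nd\beta+d\le t$ rounds.
\end{proof}

\subsection{Evaluating scrypt}

Let $H:\{0,1\}^n\to\{0,1\}^n$. On input $x_0$, ROMix computes
\[
x_i=H(x_{i-1}),\qquad y_0=x_N,\qquad y_i=H\bigl(y_{i-1}\oplus x_{(y_{i-1}\bmod N)}\bigr)\qquad(1\le i\le N),
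\]
and outputs $y_N$. Our encodings are correct for every oracle, and so in particular for a chain whose oracle ignores the index $i$.

\begin{proof}[Proof of Theorem~\ref{thm-scrypt}]
For the first part, keep $x_0$ and prepare the codeword of Lemma~\ref{lem-chain} with $M=N$. Compute $y_1,\ldots,y_N$ in order, reading each required value of the chain bit by bit. This takes $N(2n+1)$ further rounds. For a fixed oracle the correct sequence of positions is fixed, so the total error is at most $nN\cdot N^{-\omega(1)}$.

The maps of Lemma~\ref{lem-round} are not known to have small circuits, so for the second part we use Corollary~\ref{cor-local}. Let $K=\lceil N^{1/8}\rceil$, extend the chain to a length divisible by $K^5$, and store every $K$th value. A group consists of the bits in one position of $K^5$ consecutive values. The program for a bit is a pass from the preceding stored value, a sign flip, and the reverse pass. So a group needs $K^4$ stored values, and its encoding has $t=1$, $r=KN^{o(1)}$ and $K^2\le k\le K^2N^{o(1)}$. We use the same offsets for all groups and build them into the circuit. All codewords together take $N^{1+o(1)}/K$ qubits.

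We add a work area of $K^7N^{o(1)}$ qubits. To read bit $v$, a tree of controlled swaps brings its group and the stored values of that group into the work area. There $D_v$ is carried out as follows.
\begin{itemize}
\item Compute $g_v$, all the clocks $a_u(z)$, and all the numbers $\langle g_u,g_v\rangle$. These are $O(K^5)$ sums of $k$ terms each.
\item Unpack the codeword into $K^5$ registers. To do so, run a sorting network on the pairs (idle flag of $u$, index $u$), record its comparisons, and apply the recorded swaps to the registers in reverse order.
\item In each register $u\ne v$, perform the at most one step that is due. A step is a pebble move or a sign flip. Its description has $O(\log N)$ bits and is found in a table with $O(k)$ entries.
\item Uncompute the auxiliary data, add $g_v$ to $z$, and pack by the inverse of the unpacking for the new $z$.
\end{itemize}
Each stage has size $K^7N^{o(1)}$ and depth $N^{o(1)}$. For the controlled version of $D_v$, multiply $g_v$ by the control bit. Afterwards the group is swapped back. Thus each of the $nN$ readings is exact and has depth $N^{o(1)}$.

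The stored values are computed in depth $N^{1+o(1)}$. The codewords are prepared one at a time in the work area: create the uniform superposition over $z$, run each program for $a_u(z)<2k$ ticks, and pack. This has depth $kN^{o(1)}$ for each of the $O(nN/K^5)$ groups. Altogether the depth is $N^{1+o(1)}$, and the width is $(N/K+K^7)N^{o(1)}=N^{7/8+o(1)}$.
\end{proof}

\subsection{Some remarks}

The decoder for $b_v$ in Section~\ref{sec-gap} never runs the program for $b_v$. It can also be applied for $v=1,\ldots,m$ in turn, recovering all $m$ bits from far fewer qubits. Holevo's theorem is not violated, since information keeps arriving from the oracle.

Our upper and lower bounds do not meet. The best exponent lies between $1/2$ and $2/3$ in Theorem~\ref{thm-main}, and between $1/2$ and $3/4$ for hash chains. We prove no lower bound on the quantum cumulative memory of scrypt.

The results on scrypt are asymptotic, and we do not claim an attack at the parameters used in practice. The algorithms hold a large coherent state, and they save memory by making many more hash evaluations, in parallel, than the usual algorithm does.

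Finally, the method needs every entry to be recomputable in small space from a short hint. It does not apply as it stands to data that lacks this property, such as the labels of graphs that are hard to pebble. It would be interesting to know exactly which computed data can be coded densely.

\end{document}
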